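# The Exact Price of Many Queries under Pure Differential Privacy: One Formula for All Bounded Utility Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal differentially private mechanisms are known for a few utility metrics, mostly for a single query or within the class of additive noise. We determine the asymptotically optimal budget for many queries, over all mechanisms and for every bounded loss on finite alphabets. On $n$ records, the least pure privacy budget for $k$ queries with average loss $D$ is $kR_n(D)+o(k)$. Here $R_n$ is a rate–distortion function that charges for the information revealed about each group of records, divided by the size of the group. Adaptively chosen queries have the same rate.

For losses that are continuous in the empirical distribution, $nR_n(D)$ has a limit $\rho(D)$. When this limit is positive, a fixed budget $\epsilon$ supports exactly $(1+o(1))\,\epsilon n/\rho(D)$ queries. The proof shows that amplification by subsampling becomes linear in the budget when many runs share their randomness.

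As an application, answering $k$ counting queries with maximum error $\gamma$ takes $(1+o(1))\,k\ln 2/(2\gamma\epsilon)$ records. Every additive noise calibrated to sensitivity needs asymptotically at least $2/\ln 2\approx 2.89$ times as many.

## 1 Introduction

A data owner fixes a privacy budget, and a data recipient names a query and a utility metric. Which mechanism should they use? The geometric mechanism is optimal for one count [3], and staircase noise is optimal among additive noises for standard costs [4, 8]. For general queries, no single mechanism is optimal for all metrics [5].

Mohammady et al. [1] asked for one method that handles all metrics. Their R²DP framework makes the scale of the noise random and optimizes the distribution of that scale. They also proposed a further objective: to maximize the number of queries that can be composed within a given budget.

Composition theorems do not settle this objective. They evaluate mechanisms that use independent coins, whereas a designer may correlate the coins. Optimizing the noise distribution does not settle it either, because a mechanism need not be additive. Even for counting queries under the usefulness metric, to our knowledge the optimum was known only up to a constant factor [6, 7].

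### 1.1 A Universal Formula

Let $X=(X_1,\dots,X_n)$ be the values that one query reads from the records, and let $Y$ be its answer. We show that the optimal budget per query tends to

$$
R_n(D)=\sup_{\text{law of }X}\ \ \min_{\substack{\text{channel }X\to Y\\ \mathbb E\,\ell(X,Y)\le D}}\ \ \max_{\emptyset\ne S\subseteq[n]}\ \frac{I(X_S;Y\mid X_{-S})}{|S|}.
$$

The utility metric $\ell$ enters through a single linear constraint. The channel need not be differentially private. We make it private by discarding its atypical transcripts and adding a vanishing amount of probability on other transcripts.

### 1.2 Contributions

1. We prove that $R_n(D)$ is the exact budget per query for every bounded loss. The lower bound holds for every $k$ and every mechanism. The upper bound holds for adaptive queries (Theorem 4.1).
2. We prove that many subsampled runs of an $\epsilon_0$-private mechanism can be coupled so that the usual factor $e^{\epsilon_0}-1$ becomes $\epsilon_0$ (Theorem 4.3).
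3. We obtain the exact asymptotic trade-off among budget, records, queries and loss, including at constant or vanishing $\epsilon$ (Theorem 4.4).
4. We evaluate the optimum for counting queries and for threshold decisions. For counting queries, no noise calibrated to sensitivity attains it, whether or not its scale is randomized (Theorems 5.1 and 5.2).

Section 2 gives the model and Section 3 the construction. Section 4 states the main theorems, Section 5 evaluates them, Section 6 discusses earlier work, and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

All alphabets are finite and logarithms are natural. We write $h$ for binary entropy and $\|\cdot\|$ for total variation distance. A *channel* $P$ assigns an output distribution $P_x$ to each input $x$.

### 2.1 Differential Privacy

A dataset has $n$ records. A query maps each record into an alphabet $\mathcal U$, which produces a *column* in $\mathcal U^n$. Its answer lies in an alphabet $\mathcal Y$. Thus $k$ queries produce a *table* $x=(x_1,\dots,x_k)$ with $k$ columns and $n$ rows. Replacing a record changes one row. Let $d(x,z)$ be the number of rows in which two tables differ.

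**Definition 2.1** ([2]). A *batch mechanism* is a channel $Q$ from tables to $\mathcal Y^k$. It is $\epsilon$-differentially private ($\epsilon$-DP) if
$$Q_x(y)\le e^{\epsilon\, d(x,z)}\,Q_z(y)\qquad\text{for all }x,z,y.$$

We require privacy and accuracy on all tables. This suffices for every workload, and it is necessary when the queries read $k$ separate attributes. The mechanism may use the entire table.

An *online* mechanism outputs $y_i$ before it receives $x_{i+1}$. For such a mechanism, Definition 2.1 also protects against an adaptive analyst. Indeed, once the analyst's coins and the transcript $y$ are fixed, the queries are fixed, and two adjacent datasets give tables that differ in at most one row.

### 2.2 Standard Tools

Besides basic composition and post-processing, we use the following facts.

- **Subsampling** [20]. Running an $\epsilon$-DP mechanism on $m$ of the $n$ rows, sampled without replacement, is $\frac mn(e^\epsilon-1)$-DP.
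- **Exponential mechanism** [21]. Given candidates $\mathcal C$ and a cost of sensitivity $\Delta$, there is an $\epsilon$-DP selection whose cost exceeds the minimum by more than $\eta$ with probability at most $|\mathcal C|e^{-\epsilon\eta/(2\Delta)}$.
- **Hoeffding's inequality.** A sum of $T$ independent variables in $[-C,C]$ exceeds its mean by $a$ with probability at most $e^{-a^2/(2TC^2)}$.
- **Minimax** [23]. Let $f(a,\pi)$ be convex and continuous in $a$ on a convex set, and linear in $\pi$ on a simplex. Then $\inf_a\max_\pi f=\max_\pi\inf_a f$.

### 2.3 Utility Metrics

A utility metric is given by a loss $\ell:\mathcal U^n\times\mathcal Y\to[0,1]$. Examples are bounded absolute or squared error, the indicator that an error exceeds a tolerance, and the excess empirical risk of a classifier. The least attainable worst-case loss is $D_0=\max_x\min_y\ell(x,y)$.

**Definition 2.2.** A batch mechanism has *loss at most $D$* if $\mathbb E\,\frac1k\sum_i\ell(x_i,Y_i)\le D$ on every table. An online mechanism must satisfy this for every *strategy*, meaning every rule that chooses $x_i$ from $y_1,\dots,y_{i-1}$. The infima of the budgets needed are denoted by $\epsilon_{k,n}(D)$ and $\epsilon^{\mathrm{on}}_{k,n}(D)$.

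Clearly $\epsilon_{k,n}(D)\le\epsilon^{\mathrm{on}}_{k,n}(D)$. It suffices to consider deterministic strategies.

## 3 The Framework

### 3.1 Notions and Notations

For $S\subseteq[n]$, let $x_S$ and $x_{-S}$ be the parts of a column or table inside and outside the rows $S$. Fix a symbol $*\in\mathcal U$. Let $x^S$ be $x$ with the rows in $S$ overwritten by $*$.

**Definition 3.1** (Group information). For a prior $\pi$ on columns and a channel $P$, let
$$I_S(\pi,P)=I(X_S;Y\mid X_{-S}),\qquad X\sim\pi,\quad Y\sim P_X.$$

Call a channel $V$ a *reference for $S$* if it is strictly positive and $V_x$ depends only on $x_{-S}$. The usual variational formula reads

$$I_S(\pi,P)=\inf_{V\text{ a reference for }S}\ \mathbb E_{X\sim\pi}\,\mathrm{KL}(P_X\,\|\,V_X).\tag{1}$$

Dropping strict positivity does not change the infimum. The function $I_S$ is continuous, and it is convex in $P$.

**Definition 3.2** (Privacy rate). For $D\ge D_0$, let

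$$R_n(D)=\sup_\pi\ \min_{P:\ \mathbb E\,\ell(X,Y)\le D}\ \max_{S\ne\emptyset}\ \frac{I_S(\pi,P)}{|S|}.\tag{2}$$

The inner minimum is a convex program, so its value is convex in $D$. Hence $R_n$ is convex and bounded, and it is continuous on $(D_0,\infty)$.

**Example 3.1.** For $n=1$, which is the local model, (2) is Shannon's rate–distortion function for the worst source.

### 3.2 From a Channel to a Private Mechanism

Both of our constructions have four steps.

- **Step 1.** Choose an accurate base mechanism $B$ that uses independent coins for different columns.
- **Step 2.** Call a pair $(x,y)$ *good* if, for every $S$, the likelihood $B_x(y)$ exceeds a likelihood that ignores the rows $S$ by at most a prescribed factor per row.
- **Step 3.** Form the envelope
$$F_z(y)=\max_{x:\ (x,y)\text{ good}}\ e^{-\lambda\, d(x,z)}B_x(y),\tag{3}$$
where an empty maximum is zero.
- **Step 4.** Normalize $F_z$ and sample from it.

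By the triangle inequality, changing one row of $z$ changes $F_z(y)$ by a factor of at most $e^\lambda$. Also, $F_z(y)\ge B_z(y)$ on good pairs. The main work is to show that $F_z$ has total mass $1+o(1)$. Normalization then has a negligible effect on both privacy and utility.

## 4 Privacy and Utility

### 4.1 The Exact Budget per Query

**Theorem 4.1.** Fix $n$, a loss $\ell$, and $D>D_0$.

(a) For every $k$, we have $\epsilon_{k,n}(D)\ge kR_n(D)$. Moreover, if an $\epsilon$-DP mechanism achieves $\frac1k\sum_i\ell(x_i,Y_i)\le D$ with probability at least $\beta>0$ on every table, then $\beta\le e^{\epsilon-kR_n(D)}$.

(b) The bound is attained asymptotically, even online:
$$\lim_{k\to\infty}\frac{\epsilon_{k,n}(D)}k=\lim_{k\to\infty}\frac{\epsilon^{\mathrm{on}}_{k,n}(D)}k=R_n(D).$$

Below the rate, the worst-case success probability is therefore exponentially small. The same proof prices a prescribed mechanism when its whole output distribution must be preserved.

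**Corollary 4.2** (Composition with shared randomness). Let $P$ be any channel from $\mathcal U^n$ to $\mathcal Y$, and let $\Lambda(P)=\max_{\pi,S}I_S(\pi,P)/|S|$. There is an online mechanism with budget $k\Lambda(P)+o(k)$ whose transcript, under every strategy, is within total variation $o(1)$ of that of $k$ independent runs of $P$. No smaller rate is possible.

### 4.2 The Number of Queries at a Fixed Budget

In Theorem 4.1 the total budget grows with $k$. To keep it fixed, we let the number of records grow and subsample. Ordinary amplification is too weak here. It charges $e^{\epsilon_0}-1$ for a mechanism of budget $\epsilon_0$, and the mechanisms of Theorem 4.1 have large budgets. The next theorem removes this loss.

**Theorem 4.3** (Linear amplification). Let $Q$ be an $\epsilon_0$-DP channel on $\mathcal W^N$, where $\mathcal W$ is an alphabet. For a table $x$ over $\mathcal W$ with $T$ columns and $n=T^2$ rows, let $B_x$ be the law obtained by running $Q$ once per column, independently, on $N$ entries of that column sampled with replacement.

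For every $\eta>0$ and all large $T$, there is a mechanism with budget
$$(N\epsilon_0+\eta)\,T/n$$
whose output is within total variation $e^{-\Omega(T)}$ of $B_x$, uniformly in $x$.

Now suppose that the loss has the form $\ell(p(x),y)$, where $p(x)$ is the empirical distribution of the column and $\ell(\cdot,y)$ is continuous on the simplex. This defines one task for all $n$. Put
$$D_\infty=\max_p\min_y\ell(p,y),\qquad \omega_N=\sup_p\ \mathbb E\max_y|\ell(\hat p,y)-\ell(p,y)|,$$
where $\hat p$ is the empirical distribution of $N$ independent samples from $p$. Uniform continuity gives $\omega_N\to0$.

**Theorem 4.4** (Main theorem). For every such loss and every $D>D_\infty$, the limit $\rho(D)=\lim_{N\to\infty}NR_N(D)$ exists and is finite. As $k,n\to\infty$ at any relative rates,
$$\epsilon_{k,n}(D)=\big(\rho(D)+o(1)\big)\,\frac kn.\tag{4}$$
For every $N$,
$$\rho(D+\omega_N)\le NR_N(D)\le\rho(D).\tag{5}$$
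In particular, if $\rho(D)>0$ and $\epsilon>0$ is fixed, the largest number of queries that can be answered with loss $D$ is $(1+o(1))\,\epsilon n/\rho(D)$.

By (5), the whole trade-off is determined, up to $\omega_N$ in the loss, by an optimization whose size does not depend on $k$, $n$ or $\epsilon$.

### 4.3 The Algorithm

For any desired slack in (4), the proof gives constants $k_1,n_1$ and the following algorithm.

1. Precompute a mechanism for tables with $k_1$ columns and $n_1$ rows, using Theorems 4.1 and 4.3.
2. Split the queries into groups of $k_1$.
3. For each group, sample $n_1$ rows afresh and apply the precomputed mechanism.

The amount of data read per query is independent of $k$, $n$ and $\epsilon$. The precomputed mechanism can be very large, and we do not claim that it is practical.

## 5 Case Studies

In this section $\mathcal U=\{0,1\}$, and $p_i$ is the fraction of ones in column $i$.

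### 5.1 Usefulness of Counting Queries

A mechanism with real answers is $(\gamma,\zeta)$-*useful* if, on every table, $\max_i|Y_i-p_i|\le\gamma$ with probability at least $1-\zeta$. Additive noise is *calibrated to sensitivity* if it is independent of the data and its density satisfies $f(u)\le e^\epsilon f(u')$ whenever $\|u-u'\|_\infty\le1/n$. This class includes noise with a randomized scale, even when the scale is shared among the queries.

**Theorem 5.1.** Fix $\gamma\in(0,\frac12)$ and $\zeta\in(0,1)$. As $k,n\to\infty$, the least budget of a $(\gamma,\zeta)$-useful mechanism is
$$(1+o(1))\,\frac{k\ln2}{2\gamma n}.$$
Additive noise calibrated to sensitivity needs a budget of at least $(1-o(1))\,k/(\gamma n)$.

| Mechanism | Records needed at fixed $\epsilon$, to leading order |
|---|---|
| Independent Laplace noise | $k\ln k/(\gamma\epsilon)$ |
| Best calibrated noise (attained in [6, 7]) | $k/(\gamma\epsilon)$ |
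| Best mechanism | $\frac{\ln 2}{2}\,k/(\gamma\epsilon)$ |

Thus the elementary packing lower bound is sharp, including its constant.

### 5.2 Threshold Decisions

Let $\mathcal Y=\{0,1\}$. The loss $\ell_\gamma(p,y)$ equals one if $p\ge\frac12+\gamma$ and $y=0$, or if $p\le\frac12-\gamma$ and $y=1$. It equals zero otherwise.

**Theorem 5.2.** Fix $\gamma,D\in(0,\frac12)$. As $k,n\to\infty$,
$$\epsilon_{k,n}(D)=(1+o(1))\,\frac{k\,(\ln2-h(D))}{2\gamma n}.$$

Thresholding independent Laplace answers costs $k\ln(1/(2D))/(\gamma n)$. This is about $8.7$ times the optimum at $D=0.1$, and the ratio is unbounded as $D\to0$ or $D\to\frac12$.

This example also shows why (2) must include large groups. For the channel used in the proof, each output probability is Lipschitz in $p$ and lies in $[D,1-D]$. It therefore reveals only $O(1/n^2)$ nats about any one record, whereas $R_n(D)$ is of order $1/n$.

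## 6 Related Work

**Optimal noise.** Optimal mechanisms for one count and optimal additive noises are studied in [3, 4, 8]. R²DP [1] optimizes within a family of scale mixtures. Hardt and Talwar [6] introduced the $K$-norm mechanism and packing bounds, and Steinke and Ullman [7] obtained the optimal order for the maximum error of counts. The lower bound for general mechanisms in Theorem 5.1 is the standard packing argument. Our contribution there is the matching mechanism.

**Composition.** Kairouz, Oh and Viswanath [9] give the optimal worst-case guarantee for composing mechanisms with independent coins. Bun, Nissim and Stemmer [10] study the cost of many simultaneous learning tasks, with bounds for particular concept classes. Their tasks share unlabeled examples, so their model differs from ours.

**Information measures.** Bounds on mutual information under differential privacy are well known [11, 12], and Theorem 4.1(a) combines them with the usual rate–distortion converse. Cuff and Yu [11] use the single-record quantities $I_{\{j\}}$ as a relaxed definition of privacy. Connections with rate–distortion theory for one release appear in [13, 14], and connections between local privacy and communication in [15, 16]. Our theorems show that the group quantities give the exact cost of pure differential privacy itself. They parallel the identity between information and amortized communication [17].

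**Techniques.** Envelopes such as (3) are Lipschitz extensions of log-likelihoods, an idea used for privacy by Borgs et al. [18]. Fitzsimons [19] uses a likelihood envelope with Maurey-type sampling [24] to obtain the conjectured order of error for pure query release. Our proof of Theorem 4.3 shares these ingredients, as well as the separate treatment of nearby and distant datasets. We also use Blackwell's approachability argument [22] and dithered quantization [25].

**Summary.** Earlier results give exact optima for particular queries or restricted classes of mechanisms, or else orders of magnitude. Theorems 4.1 and 4.4 give the leading constant over all mechanisms for general losses.

## 7 Conclusion

Group information determines the optimal pure privacy budget for many queries. The resulting formula gives the largest number of queries that a fixed budget supports, and it shows that calibrated noise misses the optimum even for counts.

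Our upper bounds are asymptotic in the number of queries. At a fixed total budget, the queries within each group of constant size must be chosen together. Removing this restriction, and finding mechanisms that approach the optimum at moderate $k$, remain open.

## Appendix: Proofs

### A. Proof of Theorem 4.1(a)

Let $Q$ be $\epsilon$-DP. Suppose that $\hat Q$ has loss at most $D$ and that $\mathrm{KL}(\hat Q_x\|Q_x)\le\kappa$ for all $x$. We show that
$$kR_n(D)\le\epsilon+\kappa.$$
The first claim follows with $\hat Q=Q$ and $\kappa=0$. The second follows by conditioning each $Q_x$ on success, which allows $\kappa=\ln(1/\beta)$.

Fix $\pi$. Let $\mathbf X$ have independent columns $X^{(1)},\dots,X^{(k)}\sim\pi$, and let $\mathbf Y\sim\hat Q_{\mathbf X}$. Let $P^i$ be the induced channel from $X^{(i)}$ to $Y_i$, and put $\bar P=\frac1k\sum_iP^i$. The expected loss of $\bar P$ under $\pi$ is at most $D$.

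Fix $S\ne\emptyset$. The distribution $Q_{x^S}$ depends only on $x_{-S}$. Formula (1), applied to tables, gives
$$I(\mathbf X_S;\mathbf Y\mid\mathbf X_{-S})\le\mathbb E\,\mathrm{KL}(\hat Q_{\mathbf X}\|Q_{\mathbf X^S})\le\kappa+\epsilon|S|.$$
Independence of the columns, subadditivity of entropy and convexity give
$$
\begin{aligned}
I(\mathbf X_S;\mathbf Y\mid\mathbf X_{-S})
&\ge\sum_i\Big[H\big(X^{(i)}_S\mid X^{(i)}_{-S}\big)-H\big(X^{(i)}_S\mid X^{(i)}_{-S},Y_i\big)\Big]\\
&=\sum_iI_S(\pi,P^i)\ \ge\ k\,I_S(\pi,\bar P).
\end{aligned}
$$
Therefore
$$k\,I_S(\pi,\bar P)/|S|\le\epsilon+\kappa\qquad\text{for all }S\neq\emptyset.\tag{6}$$
Since $\pi$ was arbitrary, the claim follows. ∎

### B. Proofs of Theorem 4.1(b) and Corollary 4.2

Fix $D>D_0$ and $\eta>0$, and put $r=R_n(D)+\eta$. Implicit constants do not depend on $k$ or on the strategy.

**A finite set of actions.** An *action* $a$ consists of a channel $P^a$ and a reference $V^{a,S}$ for each $S\ne\emptyset$. For a column $x$, define a vector $u(a,x)$ with coordinates
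$$u_0(a,x)=\mathbb E_{Y\sim P^a_x}\,\ell(x,Y)-D-\eta,\qquad u_S(a,x)=\mathrm{KL}(P^a_x\|V^{a,S}_x)-r|S|.$$
Each coordinate is finite, continuous and convex in $a$. By (1) and (2), every prior $\pi$ admits an action for which all coordinates of $\mathbb E_\pi u(a,X)$ are negative.

Let $w$ be a probability vector on these coordinates. By minimax, some action satisfies $\langle w,u(a,x)\rangle<0$ for all $x$. This condition is open in $w$. By compactness and scaling, there is a finite set $\mathcal A$ of actions such that every $w\ge0$ has an $a\in\mathcal A$ with
$$\langle w,u(a,x)\rangle\le0\qquad\text{for all columns }x.\tag{7}$$

**The base mechanism.** Divide time into at most $b=\lceil\sqrt k\rceil$ blocks, each of length at most $b$. At the start of a block, let $G$ be the sum of all earlier vectors $u(a_i,x_i)$. Throughout the block, use an action satisfying (7) for $w=G^+$, the coordinatewise positive part of $G$. Answer $Y_i\sim P^{a_i}_{x_i}$. This defines an online mechanism $B$. Its *schedule* $(a_1,\dots,a_k)$ is determined by $x$ and takes at most $|\mathcal A|^b$ values.

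If a block adds $\Delta$ to $G$, then (7) gives, in the Euclidean norm,
$$|(G+\Delta)^+|^2\le|G^++\Delta|^2\le|G^+|^2+|\Delta|^2\le|G^+|^2+O(b^2).$$
Hence, on every table, each coordinate of $\sum_iu(a_i,x_i)$ is at most $O(k^{3/4})$. In particular, $B$ has loss at most $D+\eta+o(1)$.

Call $(x,y)$ good if $B_x(y)>0$ and
$$\sum_i\ln\frac{P^{a_i}_{x_i}(y_i)}{V^{a_i,S}_{x_i}(y_i)}\le k(r+\eta)|S|\qquad\text{for all }S\ne\emptyset.\tag{8}$$
Under any strategy the summands are bounded, because $\mathcal A$ and the alphabets are finite. Their conditional means sum to at most $kr|S|+O(k^{3/4})$. The centered sum is a martingale of variance $O(k)$. By Chebyshev's inequality and a union bound over $S$, the transcript is good with probability $1-O(1/k)$.

**The mass of the envelope.** Define $F$ by (3) with $\lambda=k(r+2\eta)$. Suppose that $(x,y)$ is good and that $x$ and $z$ differ in exactly the rows $S\ne\emptyset$. Then $V^{a,S}_{x_i}=V^{a,S}_{z_i}$, so (8) gives
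$$e^{-\lambda|S|}B_x(y)\le e^{-\eta k}\prod_iV^{a_i,S}_{z_i}(y_i).$$
Consequently,
$$F_z(y)\le B_z(y)+e^{-\eta k}\sum_{S\neq\emptyset}\ \sum_{\text{schedules}}\ \prod_iV^{a_i,S}_{z_i}(y_i).$$
Each product is the law of an online mechanism. For a strategy $\sigma$, let $\sigma(y)$ be the table that it produces along the transcript $y$. Then
$$\sum_yF_{\sigma(y)}(y)\le1+2^n|\mathcal A|^be^{-\eta k}=1+o(1).\tag{9}$$

**Online normalization.** Put $F^k(z,y)=F_z(y)$, and define backwards
$$F^{t-1}(z_{<t},y_{<t})=\max_{z_t}\sum_{y_t}F^t(z_{\le t},y_{\le t}).$$
By backward induction, the number $F^0$ is the maximum over $\sigma$ of the left side of (9). Thus $0<F^0\le1+o(1)$ for large $k$. Changing one row changes each $F^t$ by a factor of at most $e^\lambda$, since sums and maxima preserve this property.

At time $t$, output $y_t$ with probability $(1-k^{-2})F^t/F^{t-1}$, and halt with the remaining probability. Histories with $F^{t-1}=0$ are never reached. A complete transcript has probability $(1-k^{-2})^kF_z(y)/F^0$. The probability of outputting $y_{<t}$ and then halting is
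$$\frac{(1-k^{-2})^{t-1}}{F^0}\Big[F^{t-1}-(1-k^{-2})\sum_{y_t}F^t\Big].$$
The bracket lies between $k^{-2}F^{t-1}$ and $F^{t-1}$. The mechanism is therefore $(\lambda+2\ln k)$-DP. After a halt we answer with a fixed symbol, which is post-processing.

Every good transcript has at least $1-o(1)$ times its probability under $B$. So the two mechanisms are within total variation $o(1)$ under every strategy. It follows that
$$\limsup_{k\to\infty}\ \epsilon^{\mathrm{on}}_{k,n}(D+2\eta)/k\le R_n(D)+3\eta.$$
Replace $D$ by $D-2\eta$ and let $\eta\to0$. Continuity of $R_n$ and part (a) complete the proof. ∎

**Proof of Corollary 4.2.** By (1) and minimax, each $S$ has a reference with $\mathrm{KL}(P_x\|V^S_x)\le(\Lambda(P)+\eta)|S|$ for all $x$. Use the construction above with this single action and $r=\Lambda(P)+\eta$, and let $\eta\to0$ slowly with $k$.

Conversely, for any such simulation and any $\pi$, the channel $\bar P$ in (6) tends to $P$ on the support of $\pi$. Apply (6) with $\kappa=0$ and use the continuity of $I_S$. ∎

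### C. Proof of Theorem 4.3

We prove the bound with $3\eta$ in place of $\eta$. Fix $*\in\mathcal W$.

**Setup.** For a distribution $p$ on $\mathcal W$, let $P_p=\mathbb E_{v\sim p^{\otimes N}}Q_v$. If $p_\tau(x)$ is the empirical distribution of column $\tau$, then
$$B_x(y)=\prod_{\tau=1}^TP_{p_\tau(x)}(y_\tau).$$
We use this definition for tables with any number of rows.

By privacy, an output of $Q$ that is impossible on one input is impossible on all inputs. Discard such outputs. For each remaining output $o$, the function $P_p(o)$ is a polynomial in $p$ that is positive on the simplex. Put $g_o(p)=\ln P_p(o)$, and let $e_v$ be the point mass at $v\in\mathcal W$. There is a constant $C\ge1$ such that, for all $o,p,p',v$,
$$
\begin{gathered}
|g_o(p')-g_o(p)|\le C\|p'-p\|,\qquad|\nabla g_o(p)\cdot(e_v-e_*)|\le C,\\
|g_o(p')-g_o(p)-\nabla g_o(p)\cdot(p'-p)|\le C\|p'-p\|^2.
\end{gathered}\tag{10}
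$$
Differentiating the polynomial identity $\sum_oP_p(o)=(\sum_vp_v)^N$ gives
$$\sum_oP_p(o)\,\nabla g_o(p)\cdot(e_v-e_*)=0.\tag{11}$$

For $S\subseteq[n]$, write $t=|S|/n$ and
$$L_S(x,y)=\ln\frac{B_x(y)}{B_{x^S}(y)}.$$
We have
$$|L_S(x,y)|\le CTt,\qquad\mathbb E_{y\sim B_x}L_S(x,y)\le N\epsilon_0Tt.\tag{12}$$
The first bound follows from (10), because $\|p_\tau(x)-p_\tau(x^S)\|\le t$. For the second, sample the same $N$ row indices from a column of $x$ and of $x^S$. The two samples differ in at most $Nt$ positions on average. Samples that differ in $m$ positions give outputs of $Q$ with KL divergence at most $m\epsilon_0$. Joint convexity of KL then bounds the contribution of each column by $N\epsilon_0t$.

Set
$$t_0=\min\Big\{\frac\eta{2C},\ \frac{\eta^2}{16C^3}\Big\},\qquad\delta=\frac{\eta t_0}3,$$
and choose an integer $M$ with $C\sqrt{|\mathcal W|/M}\le\delta$. None of these constants depends on $T$. Call $S$ *small* if $t\le t_0$, and *large* otherwise.

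**Small sets.** Let $x_{\tau,j}$ be the entry in column $\tau$ and row $j$. For each row, put
$$\Xi_j=\sum_\tau\nabla g_{y_\tau}(p_\tau(x))\cdot(e_{x_{\tau,j}}-e_*).$$
Since $p_\tau(x)-p_\tau(x^S)=\frac1n\sum_{j\in S}(e_{x_{\tau,j}}-e_*)$, the last inequality of (10) gives
$$\Big|L_S(x,y)-\frac1n\sum_{j\in S}\Xi_j\Big|\le CTt^2.$$
Let $E_x=\{y:\max_j|\Xi_j|>\eta T/2\}$. Under $B_x$, each $\Xi_j$ is a sum of independent terms in $[-C,C]$, and these have mean zero by (11). Hence
$$B_x(E_x)\le2n\,e^{-\eta^2T/(8C^2)}.\tag{13}$$
Because $Ct_0\le\eta/2$, we also have
$$|L_S(x,y)|\le\eta Tt\qquad\text{for all small }S\text{ and all }y\notin E_x.\tag{14}$$

**Large sets.** There are too many large sets for a union bound, so we approximate them by polynomially many tables. Adjoin a row numbered $0$ that consists of $*$'s. For $J\in\{0,\dots,n\}^M$, let $x[J]$ be the table formed by the $M$ rows listed in $J$.

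Given $S$, draw the entries of $J$ independently and uniformly from $[n]$, and replace those in $S$ by $0$. Column $\tau$ of $x[J]$ then consists of $M$ independent samples from $p_\tau(x^S)$. Thus
$$\mathbb E_J\sum_\tau\|p_\tau(x[J])-p_\tau(x^S)\|\le T\sqrt{|\mathcal W|/M}.$$
Some $J=J(x,S)$ is at least as good as the average. For this $J$, (10) gives
$$\big|\ln B_{x[J]}(y)-\ln B_{x^S}(y)\big|\le\delta T\qquad\text{for all }y.\tag{15}$$

Let $E'_x$ be the event that, for some $J\in\{0,\dots,n\}^M$, the variable $\ln(B_x(y)/B_{x[J]}(y))$ exceeds its mean under $B_x$ by more than $\delta T$. Each such variable is a sum of $T$ independent terms in $[-C,C]$. Therefore
$$B_x(E'_x)\le(n+1)^Me^{-\delta^2T/(2C^2)}.\tag{16}$$
For $y\notin E'_x$ and large $S$, apply (15) both to $L_S$ and to its mean. With (12), this gives
$$L_S(x,y)\le N\epsilon_0Tt+3\delta T\le(N\epsilon_0+\eta)Tt.\tag{17}$$

**The mass of the envelope.** Call $(x,y)$ good if $y\notin E_x\cup E'_x$. By (14) and (17), a good pair satisfies $L_S(x,y)\le(N\epsilon_0+\eta)Tt$ for every $S$. Define $F$ by (3) with $\lambda=(N\epsilon_0+2\eta)T/n$. If $x$ and $z$ differ in exactly the rows $S$, then $x^S=z^S$. It follows that
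$$F_z(y)\le\max_{S\subseteq[n]}\ e^{-\eta T|S|/n}\,B_{z^S}(y).$$
We bound the terms of this maximum in three cases.

- If $S$ is small and $y\notin E_z$, the term is at most $B_z(y)$, by (14).
- If $S$ is small and $y\in E_z$, it is at most $e^{CTt_0}B_z(y)$, by (12).
- If $S$ is large, it is at most $e^{-3\delta T}e^{\delta T}\sum_JB_{z[J]}(y)$, by (15).

Sum over $y$, and use (13) together with $Ct_0\le\eta^2/(16C^2)$. Since $n=T^2$,
$$\sum_yF_z(y)\le1+2n\,e^{-\eta^2T/(16C^2)}+(n+1)^Me^{-2\delta T}=1+e^{-\Omega(T)}.$$

On the other hand, $F_z\ge B_z$ outside $E_z\cup E'_z$, and this event has probability $e^{-\Omega(T)}$ by (13) and (16). So the mass of $F_z$ is $1\pm e^{-\Omega(T)}$, uniformly in $z$. The normalized envelope is therefore within total variation $e^{-\Omega(T)}$ of $B_z$, and its budget is $\lambda+e^{-\Omega(T)}$. Since $T/n=1/T$, this budget is at most $(N\epsilon_0+3\eta)T/n$ for large $T$. ∎

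### D. Proof of Theorem 4.4

For $D>D_\infty$, define $\rho(D)=\sup_NNR_N(D)$. This function is convex, though we do not yet know that it is finite. Let $f^-(D)$ and $f^+(D)$ be the lower and upper limits of $n\,\epsilon_{k,n}(D)/k$ as $k,n\to\infty$.

**Lower bound.** Fix $N$, and take an $\epsilon$-DP mechanism for $n\ge N$ rows with loss at most $D$. Given a table with $N$ rows, repeat each row $\lfloor n/N\rfloor$ times, fill the remaining rows with $*$, and run the mechanism.

This is $(n\epsilon/N)$-DP. Each empirical distribution moves by at most $N/n$, so the loss is at most $D+o(1)$ as $n\to\infty$. Theorem 4.1(a) gives $n\epsilon/N\ge kR_N(D+o(1))$. By continuity of $R_N$, and then taking the supremum over $N$,
$$f^-(D)\ge\rho(D).\tag{18}$$

**Upper bound.** Fix $N$ and $\eta>0$. By Theorem 4.1(b), for some $b$ there is a mechanism for $b$ columns and $N$ rows with loss at most $D$ and budget $\epsilon_0\le b(R_N(D)+\eta)$. Regard it as a channel on $\mathcal W^N$ with $\mathcal W=\mathcal U^b$, and apply Theorem 4.3.

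For large $T$, we obtain a mechanism for $k_1=Tb$ columns and $n_1=T^2$ rows. Its loss is at most $D+\omega_N+\eta$. Its budget $\epsilon_1=(N\epsilon_0+\eta)/T$ satisfies
$$n_1\epsilon_1/k_1\le NR_N(D)+(N+1)\eta.$$
Fix $T$ large enough that two further conditions hold:

- $e^{\epsilon_1}-1\le(1+\eta)\epsilon_1$.
- If $\hat p$ is the empirical distribution of $n_1$ entries sampled without replacement from any column with empirical distribution $p$, then $\mathbb E\max_y|\ell(\hat p,y)-\ell(p,y)|\le\eta$.

The second condition follows from uniform continuity and $\mathbb E\|\hat p-p\|\le\sqrt{|\mathcal U|/n_1}$.

For any $k$ and any $n\ge n_1$, run the algorithm of Section 4.3, padding the last group with dummy columns. By subsampling and basic composition, its budget is at most
$$\lceil k/k_1\rceil\,(1+\eta)\,n_1\epsilon_1/n.$$
Its loss is at most $D+\omega_N+2\eta+k_1/k$. Let $k,n\to\infty$ and then $\eta\to0$. This gives
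$$f^+(D')\le NR_N(D)\qquad\text{whenever }D'>D+\omega_N.\tag{19}$$

**Conclusion.** Since $\omega_N\to0$, (18) and (19) show that $\rho$ is finite on $(D_\infty,\infty)$. Being convex, it is continuous there. They also give
$$\rho(D')\le f^-(D')\le f^+(D')\le\rho(D)\qquad\text{for }D_\infty<D<D'.$$
Letting $D\uparrow D'$ proves (4). Then (19) and continuity give the left inequality in (5), and the right one holds by definition. Finally, (5) and continuity imply $NR_N(D)\to\rho(D)$. ∎

### E. Proof of Theorem 5.1

**Lower bound for all mechanisms.** Let $m=\lfloor2\gamma n\rfloor+1\le n$. For $v\in\{0,1\}^k$, form the table whose first $m$ rows equal $v$ and whose other rows are zero. The sets of $\gamma$-accurate answers for these $2^k$ tables are disjoint. By privacy, each set has probability at least $e^{-\epsilon m}(1-\zeta)$ on the zero table. Hence $\epsilon m\ge k\ln2+\ln(1-\zeta)$.

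**Upper bound.** Fix $0<\eta<\gamma/3$ and put $w=2(\gamma-3\eta)$. Let $\mathcal Y\subset[0,1]$ be a grid of spacing at most $\eta$ that contains both endpoints. Use the continuous loss
$$\ell(p,y)=\big(|p-y|-\gamma+2\eta\big)_+.$$

Consider the following channel. Draw $\theta$ uniformly from $[0,w)$, round $p$ to the nearest point of $\theta+w\mathbb Z$, and round the result to the nearest point of $\mathcal Y$. The error is at most $w/2+\eta=\gamma-2\eta$, so the loss is zero and $D_\infty=0$.

Given $X_{-S}$, the value $p$ lies in a known interval of length $|S|/n$. Let $K$ be the number of boundaries of the first rounding that fall in this interval, so that $\mathbb E K=|S|/(wn)$. Given $\theta$ as well, the answer takes at most $K+1\le2^K$ values. Since $\theta$ is independent of $X$, every prior satisfies
$$I(X_S;Y\mid X_{-S})\le H(Y\mid X_{-S},\theta)\le\frac{|S|\ln2}{wn}.$$
Thus $\rho(D)\le(\ln2)/w$ for every $D>0$.

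It remains to pass from average loss to maximum error. Choose $\phi\in(0,\frac12)$ with $h(\phi)+\phi\ln|\mathcal Y|\le\eta^2$, and put $D=\phi\eta\zeta/2$. Theorem 4.4 gives a mechanism with loss at most $D$ and budget at most $((\ln2)/w+o(1))\,k/n$. An answer with error above $\gamma-\eta$ has loss above $\eta$. By Markov's inequality, with probability at least $1-\zeta/2$ there are at most $\phi k$ such answers.

Let $\mathcal C$ be the set of vectors in $\mathcal Y^k$ that differ from this first output in at most $\phi k$ positions. Then $|\mathcal C|\le e^{\eta^2k}$. On the event above, $\mathcal C$ contains a vector with maximum error at most $\gamma-\eta$.

Select from $\mathcal C$ by the exponential mechanism with budget $3\eta k/n$. Use the maximum error as the cost, which has sensitivity $1/n$. On the same event, the selected vector has error above $\gamma$ with probability at most $e^{\eta^2k-3\eta^2k/2}$, and this is at most $\zeta/2$ for large $k$.

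The combined mechanism is $(\gamma,\zeta)$-useful, with budget at most
$$\Big(\frac{\ln2}{2(\gamma-3\eta)}+3\eta+o(1)\Big)\frac kn.$$
Now let $\eta\to0$.

**Lower bound for calibrated noise.** Fix $\eta>0$. For $u\in[-\gamma,\gamma]^k$, calibration gives $f((1+\eta)u)\ge e^{-\epsilon\lceil\eta\gamma n\rceil}f(u)$. Integrating over this cube yields
$$1\ge(1+\eta)^k\,e^{-\epsilon\lceil\eta\gamma n\rceil}\,(1-\zeta).$$
Hence $\liminf n\epsilon/k\ge\ln(1+\eta)/(\eta\gamma)$, and the right side tends to $1/\gamma$ as $\eta\to0$. ∎

### F. Proof of Theorem 5.2

Write $c=\ln2-h(D)$.

**Lower bound.** Take two columns, one with $p\le\frac12-\gamma$ and one with $p\ge\frac12+\gamma$, that differ on a set $S$ of at most $2\gamma n+2$ rows. Let $\pi$ be uniform on these two columns. Then $X_{-S}$ is constant. By Fano's inequality, every channel with expected loss at most $D$ has $I_S(\pi,P)\ge c$. Theorem 4.1(a) gives $\epsilon_{k,n}(D)\ge kc/(2\gamma n+2)$.

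**Upper bound.** Fix $0<\gamma'<\gamma$, and choose a continuous loss $\ell$ with $\ell_\gamma\le\ell\le\ell_{\gamma'}$. Draw $\theta$ uniformly from $(\frac12-\gamma',\frac12+\gamma')$, and output the bit $\mathbf 1\{p>\theta\}$, flipped with probability $D$. The expected loss is at most $D$ for every $p$.

Given $X_{-S}$ and $\theta$, the unflipped bit is determined unless $\theta$ lies in a known interval of length $|S|/n$. This happens with probability at most $|S|/(2\gamma'n)$. In that case the information revealed is at most $c$, the capacity of the flipping channel. Therefore, for every prior,
$$I(X_S;Y\mid X_{-S})\le I(X_S;Y\mid X_{-S},\theta)\le\frac{c\,|S|}{2\gamma'n}.$$
So $\rho(D)\le c/(2\gamma')$ for the loss $\ell$. Apply Theorem 4.4 and let $\gamma'\uparrow\gamma$. ∎
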